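# Chance constrained nonlinear optimization with skewed distributions: convexity thresholds for log-convex functions under general mixing laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies chance constraints with positive log-convex decision functions. The coefficients follow a normal mean-variance mixture with entrywise nonnegative location, skewness and dispersion parameters. To the mixing variable $W$ we attach the mass $p(W)$ of the largest upper tail on which $\log W$ has a nonincreasing density, an atom at the endpoint being allowed. We prove that the constraint is convex at every risk level $\epsilon\le(1-\Phi(1))p(W)$, and that no threshold above $p(W)$ is valid for all data. The result extends to finite mixtures of such laws, where its constant is optimal, and it contains the convexity theorem of Liu, Peng and Lisser for finite Gaussian mixtures. Under the same sign conditions it covers every generalized hyperbolic distribution, and for index $\lambda\ge0$ the exact threshold is $p(W)$. We also treat joint constraints under several dependence structures.

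**Keywords:** chance constraints, normal mean-variance mixtures, generalized hyperbolic distributions, log-convexity, geometric programming.

## 1 Introduction

The object of this paper is the problem

$$\text{(IC)}\qquad \min_{x\in X}\ g_0(x)\quad\text{s.t.}\quad V(x):=\mathbb P\Big(\sum_{i=1}^I c_ig_i(x)>\beta\Big)\le\epsilon .$$

Here $X\subseteq\mathbb R^n$ and $g_0$ are convex, $0<\epsilon<1/2$, and $g_1,\dots,g_I$ are positive and log-convex. Geometric programs with random coefficients take this form in logarithmic variables. We write $\mathcal F_\epsilon$ for the feasible set, $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and

$$\epsilon_0=1-\Phi(1)\approx0.1587.$$

For Gaussian coefficients, convex reformulations of chance constrained geometric programs were given in [6]. Liu, Peng and Lisser [7, Theorems 2.2 and 2.3] treated finite Gaussian mixtures with weights $w_j$ and entrywise nonnegative means and covariances. They proved convexity when

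$$\epsilon\le\epsilon_0\min_j w_j. \tag{1}$$

Finite elliptical mixtures are studied in [12]. Global methods for Gaussian mixtures, which do not need convexity, appear in [1, 5].

Less is known for continuous skewed mixtures, such as the generalized hyperbolic (GH) distributions. In [7], a GH law is replaced by $M$ sampled Gaussian components, and convergence is shown as $M\to\infty$. Condition (1) then reads $M\le\epsilon_0/\epsilon$, which permits three samples at $\epsilon=0.05$. It therefore says nothing about the GH problem itself.

Another line of work proves convexity at sufficiently high confidence levels [4, 16]. Linear constraints with normal mean-variance mixture rows are considered in [10, 11]. Zhang and Lisser [17] treat linear constraints whose skewness is orthogonal to the decision domain or whose mixing variable is bounded, and combine the two cases in a further GH result. In [18] they treat separable GH constraints. They point out that without separability the standardized skewness depends on the decision.

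We keep the log-convexity and sign conditions of [7], require nonnegative skewness, and allow arbitrary mixing variables. With $p(W)$ as in Definition 2.1, our results are as follows.

1. For a finite mixture of normal mean-variance mixtures, convexity holds when $\epsilon\le\epsilon_0\min_jw_jp(W_j)$ (Theorem 2.1). Gaussian components have $p=1$, which gives (1). The constant is optimal in this class (Proposition 2.1).
2. For one component, the best threshold valid for all data lies between $\epsilon_0p(W)$ and $p(W)$. Hence a positive threshold exists if and only if $p(W)>0$ (Theorem 2.2).
3. For a GH law with $\lambda\ge0$, the best threshold equals $p(W)$ (Theorem 3.1). For $\lambda\le0$, which includes the normal inverse Gaussian and all skewed $t$ laws, $\epsilon\le0.079$ is sufficient.

No moment assumption is made. The thresholds do not depend on the dimension or on the size of the skewness.

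Section 2 treats general mixing variables. Section 3 is devoted to GH distributions and to convex approximations. Joint constraints are studied in Section 4.

## 2 Individual chance constraints under normal mean-variance mixtures

**Assumption 2.1.** *The set $X$ is convex and $g_1,\dots,g_I$ are positive and log-convex on $X$. The law of $c$ is a mixture, with weights $w_1,\dots,w_M>0$, of the laws of*

$$\mu^j+W_j\gamma^j+\sqrt{W_j}\,Z^j,\qquad Z^j\sim N(0,\Sigma^j),$$

*where $W_j>0$ is independent of $Z^j$. All entries of $\mu^j,\gamma^j,\Sigma^j$ are nonnegative, and $\Sigma^j\ne0$.*

**Definition 2.1.** *For a positive random variable $W$, let $U=\log W$ and $T(u)=\mathbb P(U>u)$. Let $m$ be the least real number such that $T$ is convex on $(m,\infty)$, and set*

$$p(W)=\mathbb P(U\ge m).$$

*If $T$ is convex on no such half-line, set $p(W)=0$.*

When there is such a half-line, the least $m$ exists because $T$ cannot be convex on all of $\mathbb R$. Convexity of $T$ means that $U$ has a nonincreasing density on $(m,\infty)$. This is a weak form of the 1-decreasing property of Henrion and Strugarek [4], imposed here on the mixing variable. The law of $U$ on $(-\infty,m]$ is arbitrary. If $W$ takes finitely many values, $p(W)$ is the weight of the largest one.

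### 2.1 Reduction to two variables

Let $M=1$ and drop the index $j$. Put $g=(g_1,\dots,g_I)^\top$ and

$$A(x)=\gamma^\top g(x),\qquad \sigma(x)=\sqrt{g(x)^\top\Sigma g(x)}>0,\qquad b(x)=\beta-\mu^\top g(x).$$

Conditioning on $W$ gives $V(x)=R(A(x),\sigma(x),b(x))$, where

$$R(A,\sigma,b)=\mathbb E\,\bar\Phi\Big(\frac{b-AW}{\sigma\sqrt W}\Big).$$

For $A\ge0$ and $\sigma>0$, the function $R$ is continuous, increasing in $A$ and strictly decreasing in $b$. It is at least $1/2$ when $b\le0$.

For $A,b>0$, set $r=\log(b/A)$ and $s=\log(\sqrt{Ab}/\sigma)$. Then $R(A,\sigma,b)$ equals

$$\Psi(r,s):=\mathbb E\,\bar\Phi\Big(2e^s\sinh\frac{r-U}2\Big)=\mathbb P(U+Y_s>r),\qquad Y_s=2\operatorname{arsinh}\frac{e^{-s}N}2. \tag{2}$$

Here $N$ is standard normal and independent of $U$, so $Y_s$ has the sinh-normal law of [14].

Let $z$ denote the argument of $\bar\Phi$ in (2). Each derivative of the integrand is $\phi(z)$ times a polynomial in $z$ and $\sqrt{z^2+4e^{2s}}$. It is therefore bounded, locally uniformly in $(r,s)$. Thus $\Psi$ is smooth and may be differentiated under the expectation.

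Since $\Psi_r<0$ and $\Psi(\cdot,s)$ has range $(0,1)$, there is a smooth function $r_\epsilon$ with

$$D_\epsilon:=\{\Psi\le\epsilon\}=\{(r,s):r\ge r_\epsilon(s)\}.$$

We call $\epsilon$ *regular* if $D_\epsilon$ is convex and $\Psi(r,s')\le\Psi(r,s)$ whenever $(r,s)\in D_\epsilon$ and $s'\ge s$.

**Lemma 2.1.** *Let Assumption 2.1 hold with $M=1$. If $\epsilon$ is regular, then $\mathcal F_\epsilon$ is convex. If in addition $\Psi$ is convex on $D_\epsilon$, then $V$ is convex on $\mathcal F_\epsilon$.*

*Proof.* Suppose first that $\gamma\ne0$, so that $A>0$. Take $x_0,x_1\in\mathcal F_\epsilon$ and $x_t=(1-t)x_0+tx_1$ with $t\in[0,1]$. Both $b(x_0)$ and $b(x_1)$ are positive. Let $\bar A,\bar\sigma,\bar b$ be the geometric means, with weights $1-t$ and $t$, of the values at $x_0$ and $x_1$.

Sums and products preserve log-convexity. Hence $A$ and $\sigma$ are log-convex and $b$ is concave, which gives $A(x_t)\le\bar A$, $\sigma(x_t)\le\bar\sigma$ and $b(x_t)\ge\bar b$.

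The pair $(r,s)$ is linear in $(\log A,\log\sigma,\log b)$. So $(\bar A,\bar\sigma,\bar b)$ corresponds to the convex combination $(\bar r,\bar s)\in D_\epsilon$ of the pairs of $x_0$ and $x_1$. By monotonicity of $R$ and regularity,

$$V(x_t)\le R(\bar A,\sigma(x_t),\bar b)\le\Psi(\bar r,\bar s).$$

Both statements follow.

If $\gamma=0$, replace $\beta$ by $\beta+\delta'$ and $A$ by the constant $\delta>0$. For fixed $\delta'>0$ and small $\delta$, the points $x_0,x_1$ remain feasible and the argument applies. Let $\delta\downarrow0$ and then $\delta'\downarrow0$. □

### 2.2 Convexity results: two averaging lemmas

Condition (1) forces every Gaussian component to have a standardized margin of at least one. With an unbounded mixing variable, some components always have a smaller margin. We show that the others compensate for their negative curvature.

Fix $(r,s)$ and put

$$a=2e^s,\qquad \zeta=a\sinh\frac{r-U}2,\qquad C(y)=\sqrt{y^2+a^2},\qquad C_1=C(1),\qquad G(y)=\frac{\Phi(y)-\Phi(1)}{\phi(1)}.$$

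The function $\Phi$ is concave on $[0,\infty)$, and $\epsilon_0/\phi(1)<0.66<\sqrt3-1$. Therefore

$$G(y)\le\min\{y,\sqrt3\}-1\qquad(y\ge0). \tag{3}$$

Using $e^t\ge1+t$, we also have

$$G(y)+G(-y)=-\Theta,\qquad \Theta:=2\int_0^1e^{(1-u^2)/2}\,du\ge\frac83. \tag{4}$$

Call a bounded continuous function $f$ on $\mathbb R$ *admissible* if there are a positive function $H$ with $H'=-f/C$ and a number $\kappa\ge C_1$ such that $\ell=f/H$ satisfies

$$\text{(a)}\ \ \ell(y)\ge\kappa G(y),\qquad\quad \text{(b)}\ \ \ell(y)+\ell(-y)\ge-\kappa\Theta\qquad\text{for all }y\ge0.$$

**Lemma 2.2.** *If $\Psi(r,s)\le\epsilon_0p(W)$ and $f$ is admissible, then $\mathbb Ef(\zeta)\ge0$.*

*Proof.* Since $\Psi>0$, we have $p:=p(W)>0$. Let $z_0=a\sinh((r-m)/2)$, so that $\mathbb P(\zeta\le z_0)=p$. From

$$p\,\bar\Phi(z_0)\le\mathbb E[\bar\Phi(\zeta);\zeta\le z_0]\le\epsilon_0p$$

we obtain

$$z_0\ge1,\qquad \mathbb E[G(\zeta);\zeta\le z_0]\ge0. \tag{5}$$

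Set $E(z)=\int_z^{z_0}G(y)C(y)^{-1}dy$. We claim that

$$H(z)\ge H(z_0)\big(1+\kappa E(z)\big)\qquad(z<z_0). \tag{6}$$

If $z\ge-z_0$, then

$$\log\frac{H(z)}{H(z_0)}=\int_z^{z_0}\frac{\ell(y)}{C(y)}\,dy\ge\kappa E(z).$$

Here we use (a) on $[|z|,z_0]$. When $z<0$, we use (b), (4) and the evenness of $C$ on $[z,|z|]$. Now (6) follows from $e^t\ge1+t$.

If $z<-z_0$, then $G<0$ on $[z,-z_0]$, and so

$$\kappa E(z)\le\kappa E(-z_0)=-\kappa\Theta\int_0^{z_0}\frac{dy}{C(y)}\le-\frac{\kappa\Theta}{C_1}<-1.$$

In this case (6) holds because $H>0$.

Let $\tilde f=f-\kappa H(z_0)G$. Inequality (6) says that $\int_z^{z_0}\tilde f/C\ge0$ for all $z<z_0$. By Definition 2.1, $\zeta$ has density $h/C$ on $(-\infty,z_0)$, where $h$ is nondecreasing and $h(-\infty)=0$. As in Khinchine's representation of monotone densities [2], Fubini's theorem gives

$$\mathbb E[\tilde f(\zeta);\zeta<z_0]=\int_{(-\infty,z_0)}\Big(\int_z^{z_0}\frac{\tilde f(y)}{C(y)}\,dy\Big)dh(z)\ge0.$$

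By (a), $\tilde f(z_0)\ge0$, so a possible atom at $z_0$ can be included. Together with (5), this yields $\mathbb E[f(\zeta);\zeta\le z_0]\ge0$. Finally, (a) and $z_0\ge1$ give $f\ge0$ on $(z_0,\infty)$. □

**Lemma 2.3.** *For every $a>0$ and $(\xi,\eta)\ne(0,0)$, the functions*

$$f_1(y)=y\phi(y),\qquad f_2(y)=\phi(y)\big[y(\xi C(y)+\eta y)^2-(\xi^2+\eta^2)y-2\xi\eta C(y)\big]$$

*are admissible.*

*Proof.* For $f_1$, take $\kappa=C_1$ and $H(y)=\int_y^\infty u\phi(u)C(u)^{-1}du$, which is even and positive. Then $\ell$ is odd, so (b) holds. For $y\ge0$ we have $H\le\phi/C$, hence $\ell(y)\ge yC(y)$. This gives (a), because $G\le0$ on $[0,1]$ and $G<1$ everywhere.

The proof for $f_2$ has three steps.

*Step 1: choice of $H$ and $\kappa$.* Write $C=C(y)$, $\tau=y/C$, $P=\xi C+\eta y$ and $Q=\eta a$. Note that $(P,Q)\neq(0,0)$. Direct expansion shows that

$$C^2\big[(\xi^2+\eta^2)y+2\xi\eta C\big]=yP^2+2aPQ-yQ^2,\qquad P'=\frac{yP+aQ}{C^2}.$$

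Consequently

$$f_2=\frac\phi C\Big[\tau(C^2-1)P^2-\frac{2a}CPQ+\tau Q^2\Big],\qquad \Big(\frac{\phi P^2}C\Big)'=-\frac{f_2}C+Q^2\frac{y\phi}{C^3}.$$

By oddness of the integrand and the substitution $u^2=y^2+2C(y)^2t$,

$$\int_y^\infty\frac{u\phi(u)}{C(u)^3}\,du=\frac{\phi(y)\omega(y)}{C(y)},\qquad \omega(y):=\int_0^\infty e^{-C(y)^2t}(1+2t)^{-3/2}dt.$$

Thus $H=(\phi/C)(P^2+\omega Q^2)$ is positive, $H'=-f_2/C$, and

$$\ell=\frac{\tau(C^2-1)P^2-2(a/C)PQ+\tau Q^2}{P^2+\omega Q^2}. \tag{7}$$

The function $\omega$ is even and decreases on $[0,\infty)$. Integration by parts gives the second expression $\omega=1-C^2\int_0^\infty e^{-C^2t}(1+2t)^{-1/2}dt$. Applying $1+2t\le e^{2t}$ in both expressions, we get

$$C^2+1\le1/\omega\le C^2+3. \tag{8}$$

Hence $1/\omega(1)=a^2+k$ for some $k\in[2,4]$. We set

$$d=2a^2+k\ge2C_1^2,\qquad \kappa=\frac{2C_1(a^2+k)}d.$$

The last quotient increases with $k$, so $\kappa\ge(a^2+2)/C_1\ge C_1$.

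*Step 2: proof of (b).* Let $\lambda_-\le\lambda_+$ be the eigenvalues of

$$\begin{pmatrix}\tau(C^2-1)&-a/(C\sqrt\omega)\\-a/(C\sqrt\omega)&\tau/\omega\end{pmatrix}.$$

Replacing $y$ by $-y$ changes only the signs of the diagonal entries. By (7), $\ell(y)\ge\lambda_-$ and $\ell(-y)\ge-\lambda_+$. Put $\nu=1/\omega-C^2$, which lies in $[1,3]$ by (8). Since $a^2/C^2=1-\tau^2$,

$$(\lambda_+-\lambda_-)^2=\tau^2(1+\nu)^2+4(1-\tau^2)\nu+4a^2\le4(a^2+4).$$

Moreover $2\sqrt{(a^2+4)(a^2+1)}\le2a^2+5\le\frac83(a^2+2)$. Dividing by $C_1$ and using (4) gives $\lambda_+-\lambda_-\le\kappa\Theta$.

*Step 3: proof of (a).* Let $y\ge0$ and $L=\kappa(\min\{y,\sqrt3\}-1)$. By (3), it is enough to prove $\ell(y)\ge L$. Since $L$ has the sign of $y-1$, we have $L\omega(y)\le L\omega(1)$. By (7), it suffices to show that

$$B(y)=\begin{pmatrix}\tau(C^2-1)-L&-a/C\\-a/C&\tau-L\omega(1)\end{pmatrix}$$

is positive semidefinite. For $y\ge\sqrt3$, the diagonal entries increase with $y$ and $a/C$ decreases. So we may assume $0\le y\le\sqrt3$.

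Put $\delta=y-1$, so that $L\omega(1)=2C_1\delta/d$. The lower right entry is positive. This is clear for $y<1$, and for $y\ge1$ it follows from $2C_1\delta/d<1/C_1\le\tau$.

Expanding the determinant with $1+a^2\omega(1)=d\,\omega(1)$ gives

$$\det B=\delta(y+1-2C_1\tau)-\frac{2C_1\tau(y+1)}d\,\delta^2+\frac{4C_1^2(a^2+k)}{d^2}\,\delta^2 .$$

Let $t=2y(y+1)/(C(C+C_1))$, which lies in $[0,2]$. From $C^2-C_1^2=y^2-1$ we get $y+1-2C_1\tau=\delta(t-1)$. Also $2C_1\tau(y+1)=tC_1(C+C_1)$. Therefore

$$\det B=\frac{\delta^2}d\Big[\frac{4C_1^2(a^2+k)-d^2}d+t\big(d-C_1(C+C_1)\big)\Big].$$

Since $2\le k\le4$ and $y^2\le3$,

$$4C_1^2(a^2+k)-d^2=4a^2+k(4-k)\ge(4-k)d,$$

$$d-C_1(C+C_1)\ge d-\frac{C^2+3C_1^2}2=k-\frac{y^2+3}2\ge k-3 .$$

The bracket is thus at least $4-k+t(k-3)\ge\min\{4-k,\,k-2\}\ge0$. □

### 2.3 The convexity theorem

**Theorem 2.1.** *Let Assumption 2.1 hold, and let*

$$\epsilon\le(1-\Phi(1))\min_{1\le j\le M}w_j\,p(W_j). \tag{9}$$

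*Then $\mathcal F_\epsilon$ is convex, and the violation probability $V$ is convex on $\mathcal F_\epsilon$.*

*Proof.* First let $M=1$. It is enough to treat $\epsilon=\epsilon_0p(W)$. Along the line $t\mapsto(r+2\xi t,s+\eta t)$, the derivatives of $\zeta$ at $t=0$ are

$$\dot\zeta=\xi C(\zeta)+\eta\zeta,\qquad \ddot\zeta=(\xi^2+\eta^2)\zeta+2\xi\eta C(\zeta).$$

The second derivative of $\Psi$ along this line is therefore $\mathbb Ef_2(\zeta)$. Also $\Psi_s=-\mathbb Ef_1(\zeta)$. By Lemmas 2.2 and 2.3, $\nabla^2\Psi\succeq0$ and $\Psi_s\le0$ at every point of $D_\epsilon$.

Differentiating $\Psi(r_\epsilon(s),s)=\epsilon$ gives

$$r_\epsilon'=-\frac{\Psi_s}{\Psi_r}\le0,\qquad r_\epsilon''=-\frac{(r_\epsilon',1)\,\nabla^2\Psi\,(r_\epsilon',1)^\top}{\Psi_r}\ge0.$$

So $D_\epsilon$ is convex and is stable under increasing $s$. It follows that $\epsilon$ is regular and that $\Psi$ is convex on $D_\epsilon$. Lemma 2.1 applies.

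For general $M$, write $V=\sum_jw_jV_j$. By (9), $\mathcal F_\epsilon$ lies in $\bigcap_j\{x\in X:V_j(x)\le\epsilon_0p(W_j)\}$. This intersection is convex, and each $V_j$ is convex on it. Both statements follow. □

**Remark 2.1.** Taking $W_j\equiv1$ gives condition (1) of [7, Theorem 2.2]. The formulation there uses auxiliary variables $z_j\le1-V_j(x)$, and its convexity follows from that of the $V_j$. If instead $t\mapsto\log g_i(e^t)$ and the set $\log X$ are convex, Theorem 2.1 applies in the variable $t=\log x$. This extends [7, Theorem 2.3].

### 2.4 Tightness of the threshold

**Proposition 2.1.** *Let $0<w\le1/2$ and $\epsilon_0w<\epsilon<1/2$. There is an instance of Assumption 2.1 with $M=2$ and $\min_jw_jp(W_j)=w$ for which $\mathcal F_\epsilon$ is not convex.*

*Proof.* Take weights $w$ and $1-w$, with $X=\mathbb R^2$, $\beta=1$, $\mu^j=\gamma^j=0$, $\Sigma^1=\operatorname{diag}(1,0)$ and $\Sigma^2=\operatorname{diag}(0,1)$. For $L>0$, let $g(x)=(e^{-x_1},e^{Lx_2})$, $W_1\equiv1$ and $W_2=e^{-2LS}$, where $S$ is uniform on $[0,1]$. Then $p(W_1)=p(W_2)=1$.

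On the strip $x_1<0$, $0<x_2<1$, as $L\to\infty$,

$$V(x)=w\bar\Phi(e^{x_1})+(1-w)\,\mathbb E\bar\Phi(e^{L(S-x_2)})\ \longrightarrow\ V_\infty(x)=w\bar\Phi(e^{x_1})+\frac{1-w}2x_2.$$

On this strip, $V_\infty$ takes every value in $(\epsilon_0w,1/2)$ and is strictly concave in $x_1$. Hence there are two points with $V_\infty=\epsilon$ whose midpoint has $V_\infty>\epsilon$. After lowering their second coordinates slightly, we have $V_\infty<\epsilon$ at both points and still $V_\infty>\epsilon$ at the midpoint. These three strict inequalities hold for $V$ when $L$ is large. □

Next we fix the mixing law. Let $\epsilon^*(W)$ be the largest $\bar\epsilon\in[0,1/2]$ such that $\mathcal F_\epsilon$ is convex for all $0<\epsilon<\bar\epsilon$ and all instances of Assumption 2.1 with $M=1$ and mixing variable $W$.

**Theorem 2.2.** *For every positive random variable $W$,*

$$(1-\Phi(1))\,p(W)\le\epsilon^*(W)\le p(W).$$

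*In particular, $\epsilon^*(W)>0$ if and only if $p(W)>0$.*

*Proof.* The lower bound is Theorem 2.1. For the upper bound, assume $\epsilon^*=\epsilon^*(W)>0$. Take $X=\mathbb R^2$, $g(x)=(e^{x_1},e^{x_2})$, $\beta=1$, $\mu=0$, $\gamma=(1,0)^\top$ and $\Sigma=\operatorname{diag}(0,1)$.

Then $(r,s)=(-x_1,x_1/2-x_2)$ is a linear bijection, so $r_\epsilon$ is convex for every $\epsilon<\epsilon^*$. As $s\to\infty$, we have $Y_s\to0$, so $r_\epsilon(s)$ stays bounded above. A convex function with this property is nonincreasing.

Let $m_*=\inf\{u:T(u)<\epsilon^*\}$. We claim that

$$\mathbb E\,T(r-Y_s)=\Psi(r,s)\ge T(r)\qquad(r>m_*,\ s\in\mathbb R). \tag{10}$$

Otherwise $\epsilon:=\Psi(r,s)<T(r)<\epsilon^*$, and then $\Psi(r,s')\le\epsilon$ for all $s'\ge s$. This contradicts $\liminf_{s'\to\infty}\Psi(r,s')\ge T(r)$, which follows from Fatou's lemma.

Let $h\ge0$ be smooth with compact support in $(m_*,\infty)$. We integrate (10) against $h$, apply Taylor's formula to $h$ in $L^1$, and use $\mathbb EY_s=0$:

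$$0\le\int T(u)\big(\mathbb Eh(u+Y_s)-h(u)\big)du=\tfrac12\,\mathbb EY_s^2\int Th''+O(\mathbb E|Y_s|^3).$$

Since $|e^sY_s|\le|N|$ and $e^sY_s\to N$, we have $\mathbb E|Y_s|^3/\mathbb EY_s^2\to0$. Thus $\int Th''\ge0$ for all such $h$, and the right-continuous function $T$ is convex on $(m_*,\infty)$. Hence $p(W)\ge\mathbb P(U\ge m_*)\ge\epsilon^*$. □

## 3 Individual chance constraints with generalized hyperbolic coefficients

### 3.1 The mixing law

The vector $\mu+W\gamma+\sqrt WZ$ is GH when $W$ has a density proportional to $t^{\lambda-1}e^{-(\chi/t+\psi t)/2}$ on $(0,\infty)$ [9]. Here $\chi,\psi\ge0$, with $\chi>0$ if $\lambda\le0$ and $\psi>0$ if $\lambda\ge0$.

The density of $U$ is then $\pi=e^{-v}$ with $v$ strictly convex. So $m$ is the mode of $U$, and

$$p(W)=\mathbb P(W\ge t_*)>0,\qquad\text{where } t_*=e^m\text{ is the positive root of }\psi t^2-2\lambda t-\chi=0.$$

Put $\Omega=(\psi t_*+\chi/t_*)/2=\sqrt{\lambda^2+\chi\psi}$. Then

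$$v(m+u)-v(m)=\Omega(\cosh u-1)+\lambda(\sinh u-u). \tag{11}$$

**Proposition 3.1.** *We have $p(W)\ge1/2$ if $\lambda\le0$, $p(W)\le1/2$ if $\lambda\ge0$, and $p(W)\ge1/e$ if $\lambda\ge1$. Hence, for a single GH law, (9) holds when $\lambda\le0$ and $\epsilon\le0.079$, and when $\lambda\ge1$ and $\epsilon\le0.058$.*

*Proof.* By (11), $p/(1-p)$ is the mean of $e^{-2\lambda(\sinh u-u)}$ under the density on $(0,\infty)$ proportional to $e^{-\Omega(\cosh u-1)+\lambda(\sinh u-u)}$. This proves the first two claims.

Let $\lambda\ge1$. Increasing $\Omega$ multiplies this density by a decreasing function. By Chebyshev's covariance inequality, this does not decrease the mean of a decreasing function. So $p$ is smallest at $\Omega=\lambda$.

In that case $W$ is gamma distributed with shape $\lambda$ and mean $t_*$, and its density is log-concave. A real random variable with a log-concave density exceeds its mean with probability at least $1/e$ [8]. □

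### 3.2 The exact threshold for nonnegative index

Let $\lambda\ge0$. Rescaling $W$ translates $\Psi$ in $r$ and leaves $p(W)$ unchanged, so we assume $m=0$. Let $F$ be the distribution function of $U$. We compare the two sides of $\pi$ by reflection, a device also used for median bounds in [3].

**Lemma 3.1.** *For $\lambda\ge0$, the function $J(u_1,u_2)=F(u_1)+F(u_2)-1$ is positive and log-concave on $\{u_1+u_2>0\}$.*

*Proof.* By symmetry, it is enough to check positivity and the Hessian at points with $u_1\le u_2$, where $u_2>0$. By (11), $\pi(-u)\ge\pi(u)$ for $u\ge0$. Hence $F(u_1)>F(-u_2)\ge1-F(u_2)$, and $J>0$.

Log-concavity amounts to

$$J\big(\pi'(u_1)h_1^2+\pi'(u_2)h_2^2\big)\le\big(\pi(u_1)h_1+\pi(u_2)h_2\big)^2\qquad(h\in\mathbb R^2). \tag{12}$$

If $u_1\ge0$, the left side is nonpositive. Assume therefore $-u_2<u_1<0$.

From (11) we get $v'(u)=2\sinh(u/2)\,v''(u/2)$ and $\Omega v''(u)=v''(u/2)^2+\chi\psi\sinh^2(u/2)$. Thus

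$$\rho(u):=\frac{\pi(u)v''(u)}{v'(u)^2}=\frac{\pi(u)}{4\Omega}\Big(\frac1{\sinh^2(u/2)}+\frac{\chi\psi}{v''(u/2)^2}\Big).$$

For $u>0$ we have $0<v''(-u)\le v''(u)$, so $\rho(-u)\ge\rho(u)$.

Let $B_i=\pi(u_i)/|v'(u_i)|$. Since $(\pi/v')'=-\pi-\rho$ and $\pi/v'$ vanishes at $\pm\infty$,

$$B_1-B_2=J+\int_{-\infty}^{u_1}\rho-\int_{u_2}^\infty\rho\ \ge\ J.$$

With $y_i=\pi(u_i)h_i$, inequality (12) reads $J(y_1^2/B_1-y_2^2/B_2)\le(y_1+y_2)^2$. It follows from the Cauchy–Schwarz inequality:

$$y_1^2\le(J+B_2)\Big(\frac{(y_1+y_2)^2}J+\frac{y_2^2}{B_2}\Big)\le B_1\Big(\frac{(y_1+y_2)^2}J+\frac{y_2^2}{B_2}\Big).\qquad\square$$

**Theorem 3.1.** *Let Assumption 2.1 hold with $M=1$, and let $c$ be GH with $\lambda\ge0$. Every $\epsilon<1/2$ with $\epsilon\le\mathbb P(W\ge t_*)$ is regular, and $\mathcal F_\epsilon$ is convex. Moreover,*

$$\epsilon^*(W)=\mathbb P(W\ge t_*).$$

*Proof.* Put $\tilde J(r,y)=J(r-y,r+y)$. By Lemma 3.1, $\tilde J$ is log-concave on $\{r>0\}$. It is even in $y$, hence nonincreasing in $y\ge0$. By continuity, this monotonicity also holds at $r=0$.

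Since $Y_s$ is symmetric, (2) gives

$$1-2\Psi(r,s)=\mathbb E\,\tilde J\big(r,\,h(\log|N|-s)\big),\qquad h(t)=2\operatorname{arsinh}(e^t/2). \tag{13}$$

The function $h$ is positive, increasing and convex. So $\tilde J(r,h(t-s))$ is log-concave in $(r,s,t)$ for $r>0$. The density of $\log|N|$ is proportional to $\exp(t-e^{2t}/2)$, which is also log-concave.

By Prékopa's theorem [13], marginals of log-concave functions are log-concave. Hence $1-2\Psi$ is log-concave on $\{r>0\}$, and by continuity on $\{r\ge0\}$. By (13), it is also nondecreasing in $s$ there.

Finally, (13) gives $1-2\Psi(0,s)\le\tilde J(0,0)=1-2p(W)$. Thus $\Psi(0,s)\ge p(W)\ge\epsilon$, and $D_\epsilon\subseteq\{r\ge0\}$. So $\epsilon$ is regular, and Lemma 2.1 gives convexity. The formula for $\epsilon^*(W)$ follows from Theorem 2.2 and $p(W)\le1/2$. □

### 3.3 Convex approximation without sampling

Regularity lets us replace the sampling scheme of [7] by finitely many convex constraints with an explicit error. We use tangent lines, as in [6, 7]. The quadratic rate is the usual one for approximating a convex function of one variable [15].

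Let $M=1$ and $\gamma\ne0$. Define the smooth function $q$ by $R(e^t,1,e^{q(t)})=\epsilon$. Then $e^{q(t)}$ is the $(1-\epsilon)$-quantile of $e^tW+\sqrt WN$, and the chance constraint is exactly

$$\mu^\top g(x)+\sigma(x)\exp q\Big(\log\frac{A(x)}{\sigma(x)}\Big)\le\beta. \tag{14}$$

**Theorem 3.2.** *Assume the hypotheses of Theorem 2.1 or Theorem 3.1, with $M=1$ and $\gamma\ne0$. Suppose that $\log(A/\sigma)$ maps $X$ into a compact interval of length $\Lambda>0$. For each integer $S\ge1$ there are points $t_0<\dots<t_S$, with $\theta_l=q'(t_l)\in[0,1]$, such that the convex constraints*

$$\mu^\top g(x)+\vartheta\,e^{q(t_l)-\theta_lt_l}A(x)^{\theta_l}\sigma(x)^{1-\theta_l}\le\beta,\qquad l=0,\dots,S, \tag{15}$$

*give an outer approximation of $\mathcal F_\epsilon$ for $\vartheta=1$ and an inner approximation for $\vartheta=e^{\Lambda/S^2}$.*

*Proof.* In both cases $\epsilon$ is regular. The epigraph of $q$ is $\{(t,y):(y-t,(y+t)/2)\in D_\epsilon\}$, so $q$ is convex. Decreasing $A$ or $\sigma$ preserves the inequality $R\le\epsilon$, which gives $0\le q'\le1$. Each left side in (15) is therefore log-convex.

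Divide the interval into $S$ pieces on which $t/\Lambda+q'(t)$ has equal increments. These increments are at most $2/S$. The arithmetic–geometric mean inequality gives

$$(t_{l+1}-t_l)(\theta_{l+1}-\theta_l)\le\Lambda/S^2.$$

On the interval, the maximum of the tangents at the $t_l$ thus lies between $q-\Lambda/S^2$ and $q$. Substituting in (14) proves the claim. □

## 4 Joint chance constraints and dependence between rows

Consider $K$ rows with violation probabilities $V^k(x)=\mathbb P((c^k)^\top g^k(x)>\beta_k)$, and the joint constraint

$$\mathcal C\big(1-V^1(x),\dots,1-V^K(x)\big)\ge1-\epsilon. \tag{16}$$

**Assumption 4.1.** *The function $\mathcal C$ on $[0,1]^K$ does not depend on $x$, is nondecreasing in each argument, and satisfies $\mathcal C(y)\le\min_ky_k$. The set $\{y:\mathcal C(y)\ge1-\epsilon\}$ is convex.*

The assumption covers the following models.

- **Independent rows.** Here $\mathcal C(y)=\prod_ky_k$.
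- **Unknown dependence.** If the constraint must hold for every joint law with the given row laws, then $\mathcal C$ is the Fréchet bound $(\sum_ky_k-K+1)_+$.
- **A fixed Archimedean copula of the row sums.** For a convex decreasing generator $\varphi$, the level set is $\{\sum_k\varphi(y_k)\le\varphi(1-\epsilon)\}$.
- **The mixtures of comonotonic and countermonotonic row sums in [7, Sections 4.4 and 4.5].** Here $\mathcal C$ is a convex combination of $\min_ky_k$ and of terms $(\min_{k\in\mathcal I}y_k+\min_{k\notin\mathcal I}y_k-1)_+$. All of these are concave on $[1/2,1]^K$.

**Theorem 4.1.** *Suppose that every row satisfies Assumption 2.1 and condition (9), and that Assumption 4.1 holds. Then the set of $x\in X$ satisfying (16) is convex.*

*Proof.* Let $y(x)=(1-V^k(x))_{k\le K}$. If $x_0$ and $x_1$ satisfy (16), then $V^k\le\epsilon$ at both points for every $k$. By Theorem 2.1, for $t\in[0,1]$,

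$$y\big((1-t)x_0+tx_1\big)\ge(1-t)y(x_0)+t\,y(x_1)$$

componentwise. The right side lies in $\{\mathcal C\ge1-\epsilon\}$. By monotonicity, so does the left side. □

In particular, under Assumptions 2.1 and 4.1, the joint constraint is convex at the 95% confidence level for any number of GH rows with indices outside $(0,1)$.

## 5 Conclusion

For log-convex decision functions and nonnegative parameters, the number $p(W)$ determines whether a normal mean-variance mixture has a convexity threshold. It gives that threshold within the factor $1/\epsilon_0<6.31$ in general, and exactly for GH laws with $\lambda\ge0$.

We have not determined the exact threshold for $\lambda<0$, which lies between $0.079$ and $1/2$. Parameters of mixed sign are not covered. Neither are decision-dependent copulas, such as those that generally arise when rows share a mixing variable.
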